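# The Highest Attainable Breakdown Point for Dimension Reduction with Many Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

A handful of outliers can make sliced inverse regression miss the dimension reduction subspace entirely. We determine how much contamination the best possible procedure can withstand. There are $p$ Gaussian regressors, $K$ indices and an arbitrary link. The response either takes finitely many values (slices) or has a conditional density, and an adversary replaces a fraction $\varepsilon$ of the data. We consider all procedures whose output dimension stays bounded as $p$ grows. For every link we find their highest breakdown point and, for all but countably many $\varepsilon$, the best canonical correlations with the true subspace that they can guarantee. The answers are determined by total variation distances involving at most $2K$ regressors. With known regressor moments, all directions are lost exactly when $\varepsilon$ passes the distance from the model to the nearest law with the same regressors and an independent response. Unknown moments can lower this threshold, but by a factor of at most two. The limits are attained to any fixed tolerance with a sample size proportional to $p$, and in polynomial time with a sample size polynomial in $p$. Constants and exponents depend on the link and the tolerance.

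*AMS (2000) subject classification.* Primary 62G35, Secondary 62G08, 62C20.

*Keywords and phrases.* Subspace estimation, Data contamination, Inverse regression, Maximum bias, Breakdown

## 1 Introduction

Dimension reduction seeks a small subspace $\mathcal B\subset\mathbb R^p$ such that a response $Y$ depends on regressors $X\in\mathbb R^p$ only through linear combinations in $\mathcal B$. A direction that is discarded at this stage is unavailable to all later analysis. It is therefore important to know when contaminated data force such a loss.

For sliced inverse regression (SIR; Li, 1991) the loss occurs very early. Cook and Critchley (2000) suggested that outliers merely add directions to the estimate. Gather et al. (2002) and Prendergast (2005) showed that suitably placed outliers can do serious harm. Genschel (2017) then defined a breakdown point for subspace estimates and bounded that of SIR by $K/n$, where $K=\dim\mathcal B$ and $n$ is the sample size. The harmful contamination depends on whether the regressor covariance $\Sigma$ is known, and no bound was obtained when both $\Sigma$ and $K$ are unknown. Robust variants of SIR exist (Gather et al., 2001; Dong et al., 2015; Chiancone et al., 2016), but to our knowledge the best achievable robustness has not been identified. The usual bound of Davies and Gather (2005) requires an unbounded parameter space and does not apply to subspaces (Tyler, 2005).

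Several other lines of work come close to this question. Minimum distance theory (Donoho and Liu, 1988; He and Simpson, 1993; Chen et al., 2018) produces a fitted model within distance $2\varepsilon$ of the truth. This loses a factor of two and gives nothing for $\varepsilon\ge1/2$. List-decodable regression allows a majority of outliers, but concerns linear links and bounds up to constants (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Das et al. (2026) recover a single index under contamination for a class of links. When only the responses are corrupted, De et al. (2021) and Diakonikolas et al. (2025) find subspaces of bounded dimension that suffice for prediction; Diakonikolas et al. (2026) treat prediction with log-concave regressors. Klivans et al. (2025) also allow corrupted regressors, and bound the classification error when the clean regressor law is known.

We give an exact answer for Gaussian regressors in high dimensions. For a subspace $W$, let $\Delta(W,P)$ be the total variation distance from the true law $P$ to the laws under which everything outside $W$ is uninformative Gaussian noise. Our two main findings are these.

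- From $\varepsilon$-contaminated data one can compute $\widehat W$, of dimension bounded independently of $n$ and $p$, with $\Delta(\widehat W,P)\le\varepsilon+\eta$ for any fixed $\eta>0$. Neither $\varepsilon$ nor $\Sigma$ need be known, and $\varepsilon$ may exceed $1/2$.
- If $\Delta(W_0,P)<\varepsilon$ for some $W_0$, then, as irrelevant regressors are added, no procedure with output dimension $o(p)$ can guarantee higher canonical correlations with $\mathcal B$ than $W_0$ has.

Together they give the optimal bias curve and the optimal breakdown point for every link, with no loss of constants. They also show in what sense the suggestion of Cook and Critchley can be realized: below an explicit threshold, a suitable procedure adds boundedly many directions and stays correlated with every true one.

Section 2 describes the model. Section 3 presents the procedures and their guarantees, and Section 4 the matching limits and the breakdown points. Section 5 contains examples and Section 6 concludes. Proofs are collected in Section 7.

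## 2 The Model and Its Contamination

### 2.1. Background

As in SIR, we use the response through its slice, so that $Y\in\{1,\dots,H\}$. Remark 1 treats unsliced responses. A *link* is a measurable map $\ell=(\ell_1,\dots,\ell_H)$ from $\mathbb R^K$ to the probability vectors. A *model with link $\ell$* in dimension $p\ge K$ is a law $P$ under which

$$X\sim G=N(\mu,\Sigma),\qquad Z=B^\top(X-\mu),\qquad P(Y=h\mid X)=\ell_h(Z),$$

where $\Sigma$ is positive definite and $B^\top\Sigma B=I_K$. The column space of $B$ is $\mathcal B$. The link may ignore some coordinates of $Z$, so $K$ need only bound the structural dimension from above.

In the *known case*, $\mu$ and $\Sigma$ are given and we standardize to $G=N(0,I_p)$. In the *unknown case* they are arbitrary.

We regard subspaces of $\mathbb R^p$ as spaces of linear forms. We write $X_V=(v^\top X)_{v\in V}$, and $G_V$ and $P_V$ for the laws of $X_V$ and $(X_V,Y)$. For $1\le s\le K$, let $\rho_s(W,P)$ be the $s$th largest canonical correlation between $Z$ and $X_W$, with value $0$ if $\dim W<s$. Thus $\rho_1=0$ means that every direction is lost, and $\rho_K=0$ that at least one is.

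### 2.2. Contamination and uninformative laws

An *$\varepsilon$-contaminated sample* is obtained from $n$ independent observations from $P$ by inspecting them and replacing at most $\varepsilon n$ of them with arbitrary points. Let $P_n$ and $Q$ be the empirical laws before and after replacement. Procedures may be randomized.

Write $\mathrm{TV}$ for total variation distance and $\langle P,P'\rangle=1-\mathrm{TV}(P,P')$ for the *overlap* of two laws. A *reference* $G'$ is $N(0,I_p)$ in the known case, and any nondegenerate Gaussian law in the unknown case. Given a reference, $\gamma$ denotes the product of $G'$ with the uniform law on $\{1,\dots,H\}$.

**Definition 2.1.** Let $\mathcal N(W)$ be the set of probability laws that have, for some reference, a $\gamma$-density depending only on $(x_W,y)$. Put

$$\Delta(W,P)=\inf_{P'\in\mathcal N(W)}\mathrm{TV}(P,P').$$

In the known case, $P'\in\mathcal N(W)$ means that the component of $X$ orthogonal to $W$ is standard normal and independent of $(X_W,Y)$. The density of $(X_W,Y)$ itself is unrestricted. In both cases $\Delta(W,P)$ decreases as $W$ grows and vanishes when $W\supset\mathcal B$.

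## 3 Main Results on Subspace Estimation under Contamination

Fix a tolerance $\eta\in(0,1)$.

### 3.1. Known regressor covariance

Our first procedure slices the regressors as well as the response. An *arrangement* $\mathfrak h$ is a finite set of closed half-spaces, and $W(\mathfrak h)$ is the span of their normals. Its *cells* are the sets $A\times\{h\}$, where $A$ is an atom of the algebra generated by $\mathfrak h$. Given a reference and a cap $C\ge1$, define a function $u_{\mathfrak h}$ on each cell $c$ by

$$u_{\mathfrak h}=\min\{Q(c)/\gamma(c),\,C\},$$

with value $0$ if $Q(c)=0$, and value $C$ if $\gamma(c)=0<Q(c)$.

**Repeated slicing.** Fix an integer $N$ and start from $\mathfrak h=\emptyset$. Call $\mathfrak h'\supset\mathfrak h$ *admissible* if it adds at most $N$ half-spaces and $\dim W(\mathfrak h')\le\dim W(\mathfrak h)+K$. While some admissible $\mathfrak h'$ satisfies

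$$\int(u_{\mathfrak h'}-u_{\mathfrak h})_+\,d\gamma>\eta, \tag{1}$$

replace $\mathfrak h$ by such an $\mathfrak h'$. Then return $W(\mathfrak h)$.

The construction is related to projection pursuit density estimation (Friedman et al., 1984). Its analysis uses the increment argument of Frieze and Kannan (1999), which Diakonikolas et al. (2025) applied to corrupted responses. The cap is what allows corrupted regressors.

**Theorem 1.** *Consider the known case, and let $\widehat W$ be the output of repeated slicing with $C=H$. Then*

$$\dim\widehat W\le2K\eta^{-2}(1+\log H).$$

*For every link $\ell$ there is $N_0(\ell,\eta)$, and for every $N\ge N_0$ there is $A=A(N,K,H,\eta)$, with the following property. If $n\ge Ap$ and $P$ is a model with link $\ell$, then with probability at least $1-e^{-n\eta^2/2}$, simultaneously for all $\varepsilon$ and all $\varepsilon$-contaminations,*

$$\Delta(\widehat W,P)\le\varepsilon+4\eta. \tag{2}$$

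The link enters only through the requirement that $N$ be large. It does not affect the dimension bound, whose order $\eta^{-2}$ cannot be improved (Section 5.3).

### 3.2. Unknown regressor covariance

When most observations are outliers, $\Sigma$ cannot be estimated. It suffices instead to have a short list of references, one of which overlaps $G$ slightly. Put

$$J=\lceil2/\eta\rceil,\qquad L(\beta)=\exp\Big\{\frac{1+10\beta^{-4}\log(1/\beta)}{\eta}\Big\}.$$

For two laws of $X$, let $\langle\cdot,\cdot\rangle_{\mathfrak h}$ be their overlap on the atoms of $\mathfrak h$. Call a reference $G'$ *plausible* if $\langle G',Q\rangle_{\mathfrak h}\ge\eta$ whenever $|\mathfrak h|\le J^2N$, where $Q$ stands for its $X$-marginal. Call two references *separated* if their overlap on some $\mathfrak h$ with $|\mathfrak h|\le N$ is less than $2J^{-2}$.

Choose a maximal family of pairwise separated plausible references. Run repeated slicing for each of them with $C=H\,L(J^{-2})$, and let $\widehat W$ be the sum of the resulting subspaces.

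**Theorem 2.** *In the unknown case, the conclusion (2) holds for this $\widehat W$ with the same quantifiers and probability as in Theorem 1. Moreover, for an absolute constant $c$,*

$$\dim\widehat W\le cK\eta^{-12}\log(2H/\eta).$$

No bound on the condition number of $\Sigma$ is required, and the sample size remains proportional to $p$.

### 3.3. A procedure that runs in polynomial time

Repeated slicing involves an exhaustive search. With more data it can be replaced by a trimmed version of SIR that uses inverse moments of higher order (cf. Yin and Cook, 2003).

Given a reference, choose coordinates in which it is standard. Let $\mathcal P_k$ be the space of functions $q(x,y)$ that are polynomials of degree at most $k$ in $x$, with the norm $\|\cdot\|$ of $L^2(\gamma)$. Put $C'=2C/\eta$ and $\xi=\eta/(2\sqrt K)$.

1. Give the observations weights in $[0,1/n]$, forming a measure $\widetilde Q$. Maximize its mass, to within $\eta$, subject to $\widetilde Q(q^2)\le C'\|q\|^2$ for all $q\in\mathcal P_k$. This is a semidefinite program.
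2. Let $\hat r\in\mathcal P_k$ satisfy $\int\hat rq\,d\gamma=\widetilde Q(q)$ for all $q\in\mathcal P_k$, and put $\Gamma=\int\nabla\hat r\,\nabla\hat r^\top d\gamma$.
3. Return the span of the eigenvectors of $\Gamma$ with eigenvalues above $\xi^2$.

For $k=1$, equal slice counts and no trimming, $\Gamma$ is the SIR matrix. Trimming by polynomials and approximation by polynomial envelopes follow Diakonikolas et al. (2018a) and Klivans et al. (2025). The use of a gradient matrix follows De et al. (2021).

In the known case we take $C=H$. In the unknown case we use the following result.

> *Ivkov and Kothari (2022, Theorem 1.4).* For $\alpha>0$ there is an algorithm that takes a $(1-\alpha)$-contaminated sample of size $n\ge p^{\mathrm{poly}(1/\alpha)}$ from a Gaussian law $G$ and runs in time $n^{\mathrm{poly}(1/\alpha)}$. It returns at most $2^{\mathrm{poly}(1/\alpha)}$ Gaussian laws. With probability at least $0.99$, one of them has overlap at least $\beta(\alpha)=e^{-\mathrm{poly}(1/\alpha)}$ with $G$.

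We apply it with $\alpha=\eta$, run Steps 1–3 with $C=H\,L(\beta(\eta))$ for each nondegenerate law returned, and add the subspaces.

**Theorem 3.** *In either case, for every link $\ell$ and every $\eta$ there are constants $k$, $d$ and $A$ with the following property. Let $p\ge2$ and $n\ge p^A$. The procedure runs in time polynomial in $n$, counting arithmetic operations and treating eigendecompositions as exact. It returns $\widehat W$ with $\dim\widehat W\le d$. For every model with link $\ell$ and every $\varepsilon$-contamination, with probability at least $0.98$,*

$$\Delta(\widehat W,P)\le\varepsilon+14\eta.$$

## 4 Worst Case Contamination and Optimal Breakdown Points

### 4.1. A limit for all procedures

An adversary who can turn $P$ into a member of $\mathcal N(W_0)$ removes all trace of the part of $\mathcal B$ outside $W_0$. In high dimensions that part cannot be guessed. Randomly hidden directions are a familiar device in lower bounds (e.g., Diakonikolas et al., 2017).

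**Theorem 4.** *In either case, let $P_0$ be a model with link $\ell$ in dimension $p_0$, and suppose $\Delta(W_0,P_0)<\varepsilon$. There are $c,c'>0$ with the following property. For all $p\ge2p_0$, all $n$, $d$, $s$, and every procedure with output dimension at most $d$, some model $P$ with link $\ell$ in dimension $p$ and some $\varepsilon$-contamination satisfy*

$$E\,\rho_s(\widehat W,P)\le\rho_s(W_0,P_0)+c\sqrt{d/p}+e^{-c'n}.$$

This applies even to procedures that know $\ell$ and $\varepsilon$.

### 4.2. The optimal bias curve and breakdown point

In fixed dimension a random subspace is almost surely not orthogonal to $\mathcal B$, but its correlations with $\mathcal B$ vanish as $p$ grows. We therefore ask for correlations that stay positive uniformly in $p$.

**Definition 4.1.** Fix $\ell$ and $s$. Let $\rho_s^*(\varepsilon)$ be the supremum of those $c\ge0$ for which there are constants $d$, $A$ and procedures with output dimension at most $d$ such that $E\,\rho_s(\widehat W,P)\ge c$ for all $p\ge K$, all $n\ge Ap$, all models with link $\ell$ and all $\varepsilon$-contaminations. The **optimal breakdown point** is $\sup\{\varepsilon:\rho_s^*(\varepsilon)>0\}$, with $\sup\emptyset=0$.

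The choice $s=1$ corresponds to the complete orthogonality in Genschel (2017), and $s=K$ to the criterion of Becker (2001). Han et al. (2025) use the same two notions for principal components. Our definition differs from the finite sample ones by comparing with the true subspace in the metric of $\Sigma$, and by requiring uniformity in $p$.

Define

$$b_s(\varepsilon)=\inf\{\rho_s(W,P):\Delta(W,P)<\varepsilon\},\qquad \delta_s=\inf\{\Delta(W,P):\rho_s(W,P)=0\},$$

where $P$ ranges over models with link $\ell$ in any dimension and $W$ over subspaces.

**Theorem 5.** *In either case, for every link and every $s\le K$:*

*(a) for $0<\varepsilon<1$ we have $b_s(\varepsilon+)\le\rho_s^*(\varepsilon)\le b_s(\varepsilon)$, so that $\rho_s^*=b_s$ outside a countable set;*

*(b) the optimal breakdown point equals $\delta_s$;*

*(c) it still equals $\delta_s$ if the procedures, which may be randomized, must return exactly $K$ directions;*

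*(d) both infima may be restricted to dimensions $p\le2K$.*

By Theorem 3, the values in (a) and (b) can also be approached in polynomial time if $n$ is polynomial in $p$, with success probability at least $0.98$. The $2\varepsilon$ bound for minimum distance estimation would give only $b_s(2\varepsilon)$ and $\delta_s/2$.

### 4.3. Known versus unknown covariance

Let $P^\ell$ be the model with $p=K$ and $X=Z$. Superscripts distinguish the two cases.

**Proposition 6.** *(a) $\delta_s^{\rm kn}$ is the minimum of $\Delta^{\rm kn}(E,P^\ell)$ over subspaces $E\subset\mathbb R^K$ of dimension $s-1$. In particular, with $\nu$ ranging over probability vectors,*

$$\delta_1^{\rm kn}=1-\max_\nu\sum_{h=1}^HE\min\{\ell_h(Z),\nu_h\}. \tag{3}$$

*(b) $\delta_s^{\rm kn}/2\le\delta_s^{\rm un}\le\delta_s^{\rm kn}$.*

*(c) These numbers are positive if and only if $\ell$ is not almost everywhere a function of $s-1$ linear combinations.*

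**Remark 1.** Suppose $Y$ is real and has a conditional density $\ell(y\mid Z)$ with respect to a probability measure $\nu$. Define $\mathcal N(W)$ with $\nu$ in place of the uniform law. Then Theorems 4 and 5 remain valid, and Theorems 1–3 hold with one further $\eta$ once the slicing is fine enough. The number of slices needed depends only on $\ell$ and $\eta$. See Section 7.5.

## 5 Examples

All examples have $K=1$ and a response that is a function of $Z$. In the known case, put $q_h=P(Y=h\mid X_W)$. If $P'\in\mathcal N(W)$ has $\gamma$-density $r$, then

$$\langle P,P'\rangle=\sum_hE[q_ha_h],\qquad a_h=\min\{1,r(X_W,h)/H\},\qquad\sum_hEa_h\le1. \tag{4}$$

### 5.1. Two slices

Let $Y$ be the sign of $Z$, in the known case, and let $W$ make angle $\theta$ with $\mathcal B$. In (4) it is optimal to take $a_h=1$ for the more probable label and $a_h=0$ for the other. This gives overlap $1-\theta/\pi$, so $\Delta(W,P)=\theta/\pi$. The optimal guarantee is therefore

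$$\rho_1^*(\varepsilon)=\cos(\pi\varepsilon),\qquad0<\varepsilon\le1/2.$$

### 5.2. The cost of an unknown covariance

Cut a noise-free linear response into $H\ge16$ equiprobable slices, as one would for Model 1 of Genschel (2017).

*Table 1: Optimal breakdown points for a noise-free linear response.*

| $\Sigma,\mu$ | Optimal breakdown point |
|---|---|
| Known | $1-H^{-1}$ |
| Unknown | between $1-H^{-1/2}$ and $1-\frac14H^{-1/2}$ |

The first row follows from (3).

For the second row, suppose $\rho_1(W,P)=0$ and $P'\in\mathcal N(W)$. Given $X_W$, under $P$ the label and the slice of $Z$ are equal and uniform. Under $P'$ they are independent, with probabilities $R_h$ and $S_h$, say. The conditional Hellinger affinity is $\sum_h(R_hS_h/H)^{1/2}\le H^{-1/2}$, and hence $\langle P,P'\rangle\le H^{-1/2}$.

Conversely, take $p=1$ and $W=\{0\}$. Let $I$ be a union of $j=\lfloor\sqrt H\rfloor$ consecutive slices inside the interquartile range of $Z$. The normal density $\phi$ exceeds $0.31$ on $I$, so $|I|\le j/(0.31H)$. Under $P'$, let $Y$ be uniform on these $j$ labels and let $Z$ be independent and normal, centred in $I$, with standard deviation $|I|/2$. On these slices the joint density is at least $2\phi(1)/(j|I|)\ge0.37\,\phi(0)$. The overlap is thus at least $0.37j/H\ge\frac14H^{-1/2}$.

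So knowledge of the regressor moments reduces the necessary proportion of clean data from order $H^{-1/2}$ to $H^{-1}$.

### 5.3. The number of added directions

Let $Y$ be the sign of $\sin(\omega Z)$, in the known case, and let $\varepsilon=1/2-\eta$ with $\eta$ small. If $\rho_1(W,P)\le0.9$, the conditional variance of $Z$ given $X_W$ is at least $0.19$. For large $\omega$, the Fourier series of the square wave then gives $q_h\le1/2+\eta/2$, so $\Delta(W,P)\ge1/2-\eta/2$ by (4). Theorem 1 with tolerance $\eta/10$ therefore achieves $\rho_1>0.9$ with $O(\eta^{-2})$ directions.

Now let $m$ be the largest odd number below $1/(8\eta^2)$, let $p\ge m$, and let $P_i$ be the model with $Z=X_i$. Consider the law in which $Y$ is the majority of the signs of $\sin(\omega X_i)$, $i\le m$. Its distance from each $P_i$ is

$$\tfrac12-2^{-m}\tbinom{m-1}{(m-1)/2}\le\tfrac12-(8m)^{-1/2}<\varepsilon.$$

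The adversary can produce this law from every $P_i$, as in Section 7.4. Since $\sum_i\rho_1(W,P_i)^2\le\dim W$, a procedure with $E\rho_1\ge0.8$ at every $P_i$ needs at least $0.64m-o(1)$ directions as $n\to\infty$. The order $\eta^{-2}$ is thus necessary.

## 6 Conclusions and Recommendations

The fragility of SIR is not shared by the problem it addresses. With Gaussian regressors, the tolerable contamination is the total variation distance that separates the model from laws carrying no information about the lost directions. The procedures that reach this limit bound the influence of the data relative to a Gaussian reference, and they keep more directions than the model requires.

The procedures establish what is attainable, and their constants are too large for routine use. Part (c) of Theorem 5 concerns the expected correlation of a randomized estimate. We have not determined the optimum for deterministic estimates with exactly $K$ directions, for fixed $p$, or for non-Gaussian regressors.

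## 7 Supplement: Proofs

### 7.1. Preliminary lemmas

Say that $G$ is *$\Lambda$-comparable* to $G'$ if, in coordinates where $G'$ is standard, the mean of $G$ has norm at most $\Lambda$ and its covariance has eigenvalues in $[1/\Lambda,\Lambda]$. This property passes to marginals.

We use the following standard bound. Over a class of sets of VC dimension $v$, we have $\sup|P_n-P|\le t$ with probability at least $1-e^{-nt^2/2}$ once $n\ge cv/t^2$ (van der Vaart and Wellner, 1996, together with the bounded differences inequality).

**Lemma 1.** *Let $V\supset W+\mathcal B$. Let $P''$ be a law of $(X_V,Y)$ whose $\gamma_V$-density depends only on $(x_W,y)$. Then $\Delta(W,P)\le\mathrm{TV}(P_V,P'')$.*

*Proof.* Under $P$, the conditional law of $X$ given $(X_V,Y)$ is Gaussian, has affine mean and constant covariance, and does not involve $Y$. Apply this kernel to both laws. It maps $P_V$ to $P$ and $G'_V$ to a reference, so it maps $P''$ into $\mathcal N(W)$. It does not increase total variation. ∎

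**Lemma 2.** *Let $G,G'$ be nondegenerate Gaussian laws in any dimension, and let $0<\beta<1$.*

*(a) If all their one-dimensional marginals have overlap at least $\beta$, then $G$ is $\Lambda(\beta)$-comparable to $G'$.*

*(b) If $\langle G,G'\rangle\ge\beta$, then $G\{dG/dG'>L(\beta)\}\le\eta$.*

*Proof.* The Hellinger affinity is at least the overlap. For $N(a,e^{2t})$ and $N(0,1)$, minus its logarithm is

$$\psi=\tfrac12\log\cosh t+\frac{a^2}{4(1+e^{2t})}.$$

If $\psi\le\log(1/\beta)$, then $\cosh t\le\beta^{-2}$, $e^{|t|}\le2\beta^{-2}$, and $a$ is bounded in terms of $\beta$. This proves (a).

Under the same condition, the inequalities

$$e^{2t}-1-2t\le4\sinh^2t\le8\cosh^2t\,\log\cosh t$$

show that the Kullback–Leibler divergence $\frac12(e^{2t}-1-2t+a^2)$ is at most $10\beta^{-4}\psi$.

For (b), choose coordinates in which $G'$ is standard and $G$ is a product. Both $\psi$ and the divergence add over coordinates, so $E_G\log(dG/dG')\le10\beta^{-4}\log(1/\beta)$. The negative part of the logarithm has expectation at most $1/e$. Apply Markov's inequality to the positive part. ∎

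**Lemma 3.** *Fix $\ell$, $m$ and $\Lambda$, and let the reference be $N(0,I_m)$. Consider the models with link $\ell$ in dimension $m$ for which $G$ is $\Lambda$-comparable to the reference.*

*(a) They depend continuously on $(\mu,\Sigma,B)$ in total variation, and form a compact set.*

*(b) For $\tau>0$ there is $N_0$ such that the $\gamma$-density $f$ of each of them admits an arrangement $\mathfrak d$ with $|\mathfrak d|\le N_0$ and*

$$\int\big|f-E_\gamma[f\mid\mathfrak e]\big|\,d\gamma\le\tau\qquad\text{for all arrangements }\mathfrak e\supset\mathfrak d.$$

*Here the conditioning is on the cells of $\mathfrak e$.*

*Proof.* The parameters range over a compact set. Continuity for continuous $\ell$ follows from Scheffé's lemma. A general link can be approximated by continuous links in $L^1(N(0,I_K))$. Since $Z$ is always standard normal, this approximation is uniform in the parameters. This proves (a).

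For (b), cover the densities by finitely many open $L^1(\gamma)$-balls of radius $\tau/2$ centred at step functions on finite grids. Conditional expectation is a contraction and fixes the step function. ∎

**Lemma 4.** *Repeated slicing stops after at most $T=\lfloor2\eta^{-2}(1+\log C)\rfloor$ steps.*

*Proof.* With $0\log0=0$, put

$$\Phi(\mathfrak h)=\sum_c\big\{Q(c)\log u_{\mathfrak h}(c)-\gamma(c)(u_{\mathfrak h}(c)-1)\big\}.$$

The value $u_{\mathfrak h}(c)$ maximizes the summand over $[0,C]$, and the value $1$ gives zero. Hence $0\le\Phi\le1+\log C$.

Let $\mathfrak h'\supset\mathfrak h$, and write $u,u'$ for the two functions. On a cell $c$ of $\mathfrak h'$, either $Q(c)=u'\gamma(c)$, or else $u'=C\ge u$ and $Q(c)\ge u'\gamma(c)$. In both cases $Q(c)\log(u'/u)\ge\gamma(c)u'\log(u'/u)$. Therefore

$$\Phi(\mathfrak h')-\Phi(\mathfrak h)\ge\int\Big(u'\log\frac{u'}u-u'+u\Big)d\gamma\ge\int\frac{(u'-u)_+^2}{2u'}\,d\gamma\ge\frac12\Big(\int(u'-u)_+\,d\gamma\Big)^2.$$

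The last step uses the Cauchy–Schwarz inequality and $\int u'd\gamma\le1$. By (1), each step raises $\Phi$ by more than $\eta^2/2$. ∎

**Lemma 5.** *For continuous $g:\mathbb R^m\to[0,1]$ and $\zeta>0$, there are polynomials $q,e$ with $|g-q|\le e$ everywhere and $\|e\|_{L^2(N(0,I_m))}\le\zeta$.*

*Proof.* Given $R$, Fejér's theorem gives a trigonometric polynomial $t$ with values in $[0,1]$ and $|g-t|\le\zeta/3$ on $[-R,R]^m$. Thus $|g-t|\le\zeta/3+|x|^2/R^2$ everywhere. Choose $R$ so that $|x|^2/R^2$ has norm at most $\zeta/3$.

The Taylor polynomial $q$ of $t$ of degree $2j-1$ satisfies $|t-q|\le c(\Omega|x|)^{2j}/(2j)!$, with $c$ and $\Omega$ independent of $j$. The norm of this bound is at most $c\,\Omega^{2j}(m+4j)^j/(2j)!$, which tends to zero. For large $j$, take $e$ to be the sum of the two bounds. ∎

### 7.2. Proof of Theorems 1 and 2

**Dimensions.** By Lemma 4, each run returns at most $KT$ directions. In the unknown case there are fewer than $J$ references, by a packing argument that is standard in list decoding (cf. Diakonikolas et al., 2018b). Suppose $G_1,\dots,G_J$ were plausible and pairwise separated, and let $\mathfrak h$ be the union of the separating arrangements. On every atom,

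$$\sum_i\min(G_i,Q)\le Q+\sum_{i<j}\min(G_i,G_j).$$

Overlaps decrease under refinement, so summation gives $2\le J\eta\le1+\binom J2\,2J^{-2}<2$, a contradiction. Substituting $C$ into $T$ gives both dimension bounds.

**Constants.** Put $\tau=J^{-2}\le\eta^2/4$ and $\Lambda=\Lambda(2J^{-2})$. Let $N_0\ge2$ satisfy Lemma 3(b) for all $m\le K(T+1)$. None of these quantities depends on $N$. Let $N\ge N_0$ and $M=N\max\{J^2,T+1\}$. We may assume $\varepsilon+4\eta<1$.

**Step 1: sampling.** Consider all unions of cells of arrangements with at most $M$ half-spaces. On $v\ge p+1$ points this class has at most $(ev/(p+1))^{M(p+1)}2^{H2^M}$ traces. Its VC dimension is therefore at most a constant multiple of $p$. For $n\ge Ap$, with the stated probability, $|P_n-P|\le\eta$ on this class. Then, for every $\varepsilon$-contamination,

$$\sum_{c\text{ cell of }\mathfrak h}\min\{P(c),Q(c)\}\ge1-\varepsilon-\eta\qquad\text{whenever }|\mathfrak h|\le M. \tag{5}$$

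The rest of the argument is deterministic.

**Step 2: a good reference.** In the known case let $G'=G$. In the unknown case, (5) shows that $G$ is plausible. By maximality, some chosen reference $G'$ is not separated from $G$. The total variation between two univariate Gaussian laws is attained on a set determined by two half-lines. Lemma 2(a) thus shows that $G$ is $\Lambda$-comparable to $G'$.

Let $\mathfrak h$ be the final arrangement in the run with $G'$. Put $W=W(\mathfrak h)$, $V=W+\mathcal B$ and $f=dP_V/d\gamma_V$. Since $\dim V\le K(T+1)$, Lemma 3(b) provides an arrangement $\mathfrak d$ for $f$, with at most $N$ half-spaces and with normals in $V$.

**Step 3: the cap is harmless.** We claim that

$$\int(f-C)_+\,d\gamma\le\eta. \tag{6}$$

In the known case $f\le H=C$. In the unknown case, $g=dG_V/dG'_V$ is the average of $f$ over the labels, and $f\le Hg$. Hence $g$ is within $\tau$ of $E[g\mid\mathfrak d]$ in $L^1(G')$, and

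$$\langle G_V,G'_V\rangle\ge\langle G,G'\rangle_{\mathfrak d}-\tau\ge J^{-2}.$$

Lemma 2(b) now gives $P\{f>C\}\le G\{g>L(J^{-2})\}\le\eta$, which implies (6).

**Step 4: comparison.** The arrangement $\mathfrak h'=\mathfrak h\cup\mathfrak d$ is admissible, because its normals lie in $W+\mathcal B$. Since the procedure stopped, (1) fails for $\mathfrak h'$. Let $r'=Q(c)/\gamma(c)$ on the cells of $\mathfrak h'$ with $\gamma(c)>0$; the other cells are also $P$-null. Using (5), Lemma 3(b), (6) and the failure of (1) in turn,

$$\begin{aligned}
1-\varepsilon-\eta&\le\int\min\{E_\gamma[f\mid\mathfrak h'],r'\}\,d\gamma\le\int\min\{f,r'\}\,d\gamma+\tau\\
&\le\int\min\{f,u_{\mathfrak h'}\}\,d\gamma+\tau+\eta\le\int\min\{f,u_{\mathfrak h}\}\,d\gamma+\tau+2\eta.
\end{aligned}$$

The function $u_{\mathfrak h}$ depends only on $(x_W,y)$ and has integral at most one. Add a nonnegative constant to make it a probability density. Lemma 1 then gives

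$$\Delta(\widehat W,P)\le\Delta(W,P)\le\varepsilon+3\eta+\tau<\varepsilon+4\eta.\qquad∎$$

The proof covers every sequence of choices. To obtain a measurable procedure, allow only half-spaces and references with rational parameters, and always take the first qualifying choice in a fixed enumeration. In the proof, replace $P$ by an arbitrarily close model with rational $G$ and $\mathcal B$, and perturb the grid in Lemma 3(b) to a rational one. The slack in the last inequality absorbs the change.

### 7.3. Proof of Theorem 3

We may assume $\varepsilon\le1-\eta$. Take $G'=G$ in the known case. Otherwise take the reference on the list whose overlap with $G$ is at least $\beta(\eta)$. Work in coordinates where $G'$ is standard. By Lemma 2, $G$ is $\Lambda(\beta(\eta))$-comparable to $G'$. Moreover, the quadric set $\mathcal G_0=\{dG/dG'\le C/H\}$ has $P$-probability at least $1-\eta$, and $P\le C\gamma$ on it.

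Let $W$ be the output for this reference. Let $U$ and $F$ be the orthogonal projections of $\mathcal B$ onto $W$ and $W^\perp$, and put $V=U\oplus F$. Write $E_F$ for Gaussian integration over the coordinates in $F$.

**Step 1: finitely many tests suffice.** Let $\mathcal C$ be the convex set of laws of $(X_V,Y)$ whose $\gamma_V$-density depends only on $(x_U,y)$. Lemma 1 gives $\Delta(W,P)\le\Delta(U,P)\le\mathrm{TV}(P_V,\mathcal C)$.

In orthonormal coordinates adapted to $U$ and $F$, Lemma 3(a) shows that $P_V$ is within $\eta$ of a member $P^\circ$ of a finite family of models. This family depends only on $\ell$ and $\eta$. Separation in $L^1(\gamma_V)$ gives a function $g$ with values in $[0,1]$ such that

$$P^\circ(g)-\operatorname{ess\,sup}E_Fg\ge\mathrm{TV}(P^\circ,\mathcal C).$$

Smooth $g$ by the Ornstein–Uhlenbeck semigroup for a short time. This makes $g$ continuous and changes $P^\circ(g)$ by at most $\eta$. The semigroup commutes with $E_F$, so the new $E_Fg$ is everywhere at most the old essential supremum. Consequently one of finitely many continuous tests $g$ satisfies

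$$\Delta(W,P)\le P(g)-\sup E_Fg+3\eta. \tag{7}$$

By Lemma 5, we can choose $k=k(\ell,\eta)\ge1$ so that each test has $q,e\in\mathcal P_k$ with $|g-q|\le e$ and $\|e\|\le\eta/C'$. In particular $\|q\|\le2$.

**Step 2: trimming keeps the clean data.** Let $m_k=\dim\mathcal P_k$. Intersections of three strict or weak level sets of functions in $\mathcal P_{2k}$ form a class of VC dimension $O(m_{2k})$. This class does not depend on the coordinates. For $n\ge p^A$, with probability at least $0.99$, we have $|P_n-P|\le\eta/m_k$ on it.

Let $\Psi$ be the sum of squares of an orthonormal basis of $\mathcal P_k$, and put $\mathcal G=\mathcal G_0\cap\{\Psi\le Cm_k/\eta\}$. Markov's inequality gives $P(\mathcal G^c)\le2\eta$, so $P_n(\mathcal G^c)\le3\eta$. If $v\in\mathcal P_k$ has norm one, then $v^2\le\Psi$. Integration over the level sets of $v^2$ gives

$$P_n(v^21_{\mathcal G})\le P(v^21_{\mathcal G})+C\le2C.$$

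Let $Q_0$ give weight $1/n$ to each unreplaced observation in $\mathcal G$. Since $\eta C'=2C$, the weights $(1-\eta)\widetilde Q+(Q_0-\widetilde Q)_+$ are feasible in Step 1 of the procedure. Near-optimality of $\widetilde Q$ then shows that $(Q_0-\widetilde Q)_+$ has mass at most $2\eta$.

Let $\bar q=\min\{1,\max\{0,q\}\}$. Both $|\bar q-g|$ and $|\bar q-q|$ are at most $e$. We have $P(\min\{e,1\})\le\eta+C\|e\|\le2\eta$. Integration over level sets also gives $P_n(\bar q)\ge P(\bar q)-\eta$. Therefore

$$\widetilde Q(\bar q)\ge P_n(\bar q)-\varepsilon-5\eta\ge P(g)-\varepsilon-8\eta. \tag{8}$$

**Step 3: the trimmed data carry little information on $F$.** The constraint and the Cauchy–Schwarz inequality give $|\widetilde Q(v)|\le\sqrt{C'}\|v\|$ on $\mathcal P_k$. Hence $\|\hat r\|^2\le C'$. The Hermite expansion gives $\operatorname{tr}\Gamma\le kC'$, so $\dim W\le kC'/\xi^2$. This bound holds for every reference and gives $d$.

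Since $F\perp W$ and $\dim F\le K$, the Gaussian Poincaré inequality gives $\|\hat r-E_F\hat r\|^2\le K\xi^2$. The operator $E_F$ is an orthogonal projection that preserves $\mathcal P_k$. Thus

$$|\widetilde Q(q-E_Fq)|=\Big|\int(\hat r-E_F\hat r)\,q\,d\gamma\Big|\le2\sqrt K\,\xi=\eta.$$

Also $\widetilde Q(e)\le\eta$ and $\widetilde Q(E_Fe)\le\eta$. Using $\bar q\le q+e$ and $E_Fq\le E_Fg+E_Fe$, we obtain

$$\widetilde Q(\bar q)\le\widetilde Q(E_Fq)+2\eta\le\sup E_Fg+3\eta. \tag{9}$$

Together, (7)–(9) give $\Delta(W,P)\le\varepsilon+14\eta$. All matrices and the semidefinite program have size polynomial in $n$. ∎

### 7.4. Proof of Theorem 4

Choose $P'\in\mathcal N(W_0)$ with $\varepsilon_0=\mathrm{TV}(P_0,P')<\varepsilon$. Take coordinates in which its reference is standard and $W_0$ is spanned by the first $w$ coordinates. In the known case this requires only a rotation.

Append $p-p_0$ independent standard normal regressors to both laws. The extended $P'$ is invariant under every orthogonal map $O$ of the last $p-w$ coordinates. Let $P_O$ be the image under $O$ of the extended $P_0$. It is a model with link $\ell$, at distance $\varepsilon_0$ from $P'$.

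The adversary couples each observation from $P_O$ optimally with one from $P'$, and makes the replacements if at most $\varepsilon n$ are needed. By Hoeffding's inequality, the observed sample is within $e^{-2n(\varepsilon-\varepsilon_0)^2}$ in total variation of a sample from $P'$. The latter law does not depend on $O$. It therefore suffices to bound the average of $\rho_s(W,P_O)$ over a Haar distributed $O$, for a fixed $W$ of dimension at most $d$.

Let $S_O$ be the image under $O$ of the span of coordinates $w+1,\dots,p_0$. Let $W_1$ be the projection of $W$ onto $W_0^\perp$. With $\Pi$ denoting orthogonal projection, put $t=\|\Pi_{S_O}\Pi_{W_1}\|_{\rm op}$. Bounding the operator norm by the Frobenius norm gives

$$Et^2\le\frac{(p_0-w)d}{p-w}\le\frac{2p_0d}{p}.$$

Suppose $t\le1/2$. Write $a\in W$ as $a_0+a_1+a_2$, with $a_0\in W_0$, $a_1\in S_O$ and $a_2$ orthogonal to both. Then $|a_1|\le t|a_1+a_2|$, so $|a_1|\le2t|a_2|$.

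Let $\sigma(a)$ be the standard deviation of $a^\top X$ under $P_O$, and let $\lambda$ be the largest eigenvalue of the covariance of $P_0$. The variable $a_2^\top X$ has variance $|a_2|^2$ and is independent of $(X_{W_0+S_O},Z)$. Hence $\sigma(a)\ge|a_2|$, and

$$\sigma(a_1)\le2t\sqrt\lambda\,\sigma(a),\qquad\sigma(a_0)\le\sigma(a_0+a_2)\le(1+2t\sqrt\lambda)\,\sigma(a).$$

The canonical correlations are the singular values, for the norm $\sigma$, of the map

$$a\mapsto\mathrm{Cov}(Z,a^\top X)=\mathrm{Cov}(Z,a_0^\top X)+\mathrm{Cov}(Z,a_1^\top X).$$

The first term factors through $W_0$ by a map of norm at most $1+2t\sqrt\lambda$. The second has norm at most $2t\sqrt\lambda$. Thus

$$\rho_s(W,P_O)\le\rho_s(W_0,P_0)+4t\sqrt\lambda.$$

If $t>1/2$, then $\rho_s\le2t$ trivially. Averaging over $O$ completes the proof. ∎

### 7.5. Proofs of Theorem 5, Proposition 6 and Remark 1

**Theorem 5(a).** The upper bound is Theorem 4 with $p\to\infty$. On the event (2) we have $\rho_s(\widehat W,P)\ge b_s(\varepsilon+5\eta)$. Taking $A$ large and then $\eta$ small gives the lower bound. The function $b_s$ is monotone, so it has only countably many discontinuities.

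**Theorem 5(b).** Clearly $b_s(\varepsilon)=0$ for $\varepsilon>\delta_s$. By (a), it remains to prove that $b_s(\varepsilon)>0$ for $\varepsilon<\delta_s$.

In the unknown case $\Delta$ and $\rho_s$ are affine invariant, so we may standardize $P$. Choose an orthonormal basis $v_1,\dots,v_K$ of $\mathcal B$ whose projections onto $W$ are orthogonal, with lengths $\rho_1,\dots,\rho_K$. Suppose $\rho_s<1$. For $j\ge s$, replace $v_j$ by

$$\frac{v_j-\Pi_Wv_j}{\sqrt{1-\rho_j^2}}.$$

The new system is orthonormal, and each vector has moved by at most $\sqrt2\rho_s$. It defines a model $\widetilde P$ with link $\ell$ and $\rho_s(W,\widetilde P)=0$.

The two models differ only on a space of dimension at most $2K$. Lemma 3(a) therefore gives $\mathrm{TV}(P,\widetilde P)\le\omega(\rho_s)$, where $\omega$ depends only on $\ell$ and $\omega(0+)=0$. Hence $\Delta(W,P)\ge\delta_s-\omega(\rho_s)$. So $\Delta(W,P)<\varepsilon<\delta_s$ keeps $\rho_s$ away from zero.

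**Theorem 5(c).** Only attainability needs proof. Let $\varepsilon+5\eta<\delta_s$ and $b=b_s(\varepsilon+5\eta)>0$. Select one of the references of Section 3.1 or 3.2 at random, and let $W$ be its subspace. If $\dim W\le K$, enlarge it to dimension $K$. Otherwise choose a uniformly distributed $K$-dimensional subspace of $W$, for the inner product given by the reference covariance.

On the event (5), we select the good reference of Section 7.2 with probability at least $1/J$. Then $W$ contains an $s$-dimensional subspace $E$ whose nonzero forms all have multiple correlation at least $b$ with $Z$. Fix a small angle. Since $\dim W\le KT$, with probability bounded below the output contains an $s$-dimensional subspace within that angle of $E$. By $\Lambda$-comparability, an angle depending only on $b$ and $\Lambda$ ensures $\rho_s\ge b/2$. Thus $E\rho_s$ is bounded away from zero uniformly in $p$.

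**Theorem 5(d).** Given $P'\in\mathcal N(W)$, standardize its reference and form $U$, $F$ and $V=U\oplus F$ as in Section 7.3. Then $\dim V\le2K$, and $P_V$ is a model with link $\ell$. Also $P'_V\in\mathcal N(U)$, $\mathrm{TV}(P_V,P'_V)\le\mathrm{TV}(P,P')$ and $\rho_s(U,P_V)\le\rho_s(W,P)$. ∎

**Proposition 6.** For (a), suppose $\rho_s(W,P)=0$. Then $W\subset E\oplus\mathcal B^\perp$ for some $E\subset\mathcal B$ of dimension $s-1$. The marginal on $\mathcal B$ of any law in $\mathcal N(W)$ lies in $\mathcal N(E)$, so $\Delta(W,P)\ge\Delta(E,P^\ell)$. Conversely, $(E,P^\ell)$ is itself an allowed pair. The minimum exists by Lemma 3(a), because rotating $E$ is equivalent to rotating $B$.

For (b), the upper bound follows from $\mathcal N^{\rm kn}(W)\subset\mathcal N^{\rm un}(W)$. For the lower bound, standardize $P$ and take $P'\in\mathcal N^{\rm un}(W)$. Replacing the $X$-marginal of $P'$ by $N(0,I_p)$ yields a law in $\mathcal N^{\rm kn}(W)$, and moves $P'$ by at most $\mathrm{TV}(P,P')$.

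For (c), the set $\mathcal N^{\rm kn}(E)$ is closed in total variation, and it contains $P^\ell$ exactly when $\ell$ depends only on $z_E$. Now use (a) and (b). ∎

**Remark 1.** Take refining finite partitions into intervals that generate the Borel sets, and merge $\nu$-null slices with a neighbour. Let $\widetilde P$ arise from $P$ by redrawing $Y$ from $\nu$ conditioned on its slice. By martingale convergence, $\mathrm{TV}(P,\widetilde P)\le\eta$ for a fine enough partition, which depends only on $\ell$ and $\eta$. The same redrawing maps the sliced class $\mathcal N(W)$ into the unsliced one. Hence the unsliced $\Delta$ exceeds the sliced one by at most $\eta$. The proofs of Lemma 3(a) and Theorems 4 and 5 do not otherwise use the finiteness of the response. ∎

## References

BECKER, C. (2001) *Robustness Concepts for Analyzing Structured and Complex Data Sets.* Habilitationsschrift, University of Dortmund.

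CHEN, M., GAO, C. and REN, Z. (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**, 1932–1960.

CHIANCONE, A., FORBES, F. and GIRARD, S. (2016) Student sliced inverse regression. *Comput. Statist. Data Anal.*, doi:10.1016/j.csda.2016.08.004.

COOK, R.D. and CRITCHLEY, F. (2000) Identifying regression outliers and mixtures graphically. *J. Amer. Statist. Assoc.* **95**, 781–794.

DAS, S., CHATTERJEE, S. and BATRA, J. (2026) Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

DAVIES, P.L. and GATHER, U. (2005) Breakdown and groups (with discussion). *Ann. Statist.* **33**, 977–1035.

DE, A., MOSSEL, E. and NEEMAN, J. (2021) Robust testing of low-dimensional functions. *Proc. STOC*; arXiv:2004.11642.

DIAKONIKOLAS, I., IAKOVIDIS, G., KANE, D.M. and ZARIFIS, N. (2025) Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

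DIAKONIKOLAS, I., KANE, D.M. and MA, M. (2026) Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

DIAKONIKOLAS, I., KANE, D.M. and STEWART, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS.*

DIAKONIKOLAS, I., KANE, D.M. and STEWART, A. (2018a) Learning geometric concepts with nasty noise. *Proc. STOC.*

DIAKONIKOLAS, I., KANE, D.M. and STEWART, A. (2018b) List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *Proc. STOC*; arXiv:1711.07211.

DONG, Y., YU, Z. and ZHU, L. (2015) Robust inverse regression for dimension reduction. *J. Multivariate Anal.* **134**, 71–81.

DONOHO, D.L. and LIU, R.C. (1988) The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16**, 552–586.

FRIEDMAN, J.H., STUETZLE, W. and SCHROEDER, A. (1984) Projection pursuit density estimation. *J. Amer. Statist. Assoc.* **79**, 599–608.

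FRIEZE, A. and KANNAN, R. (1999) Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

GATHER, U., HILKER, T. and BECKER, C. (2001) A robustified version of sliced inverse regression. In *Statistics in Genetics and in the Environmental Sciences*, 147–157.

GATHER, U., HILKER, T. and BECKER, C. (2002) A note on outlier sensitivity of sliced inverse regression. *Statistics* **36**, 271–281.

GENSCHEL, U. (2017) The effect of data contamination in sliced inverse regression and finite sample breakdown point. *Sankhyā A*, doi:10.1007/s13171-017-0102-x.

HAN, S., KIM, K. and JUNG, S. (2025) Subspace recovery in winsorized PCA: insights into accuracy and robustness. arXiv:2502.16391.

HE, X. and SIMPSON, D.G. (1993) Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**, 314–337.

IVKOV, M. and KOTHARI, P.K. (2022) List-decodable covariance estimation. *Proc. STOC*; arXiv:2206.10942.

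KARMALKAR, S., KLIVANS, A.R. and KOTHARI, P.K. (2019) List-decodable linear regression. *Adv. Neural Inf. Process. Syst.* **32**.

KLIVANS, A.R., STAVROPOULOS, K., TIAN, K. and VASILYAN, A. (2025) The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177.

LI, K.-C. (1991) Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316–342.

PRENDERGAST, L. (2005) Influence functions for sliced inverse regression. *Scand. J. Stat.* **32**, 385–404.

RAGHAVENDRA, P. and YAU, M. (2020) List decodable learning via sum of squares. *Proc. SODA.*

TYLER, D.E. (2005) Discussion of "Breakdown and groups". *Ann. Statist.* **33**, 1009–1015.

VAN DER VAART, A.W. and WELLNER, J.A. (1996) *Weak Convergence and Empirical Processes.* Springer, New York.

YIN, X. and COOK, R.D. (2003) Estimating central subspaces via inverse third moments. *Biometrika* **90**, 113–125.
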